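\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\w}{\widehat}
\newcommand{\one}{\mathds{1}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\numberwithin{equation}{section}

\begin{document}

\title{Drift estimation for Hawkes-driven diffusions with observed or hidden jump times: oracle inequalities and exact sampling thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion with jumps driven by a Hawkes process is sampled with step $\Delta$ up to time $T$. Dion and Lemler proved an oracle inequality for its drift, in empirical norm and with remainder $\Delta$, when the jump times are observed and the jump coefficient is known. We obtain the same remainder, for the integrated risk, from the sampled path alone and without knowing any parameter of the model. If the jump times are observed, we reduce the remainder to $\Delta^s$ for coefficients of regularity $s\geq2$. The resulting sampling conditions are necessary: the rate $T^{-2s/(2s+1)}$ is attainable if and only if $\Delta=O(T^{-2/(2s+1)})$ with observed jump times, and if and only if $\Delta=O(T^{-2s/(2s+1)})$ with hidden ones. For hidden jumps of general sizes, the minimax risk is of exact order $T^{-2s/(2s+1)}+\Delta$.
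\end{abstract}

\noindent\textit{Keywords:} Jump diffusion. Hawkes process. Model selection. Minimax rate.

\noindent\textbf{AMS Classification}: 62G05, 62M05, 60G55.

\section{Introduction}

This paper concerns the estimation of the function $b$ in the equation
\begin{equation}\label{eq:model}
dX_t=b(X_t)dt+\sigma(X_t)dW_t+a(X_{t^-})\sum_{j=1}^MdN^{(j)}_t,
\end{equation}
where $(N^{(1)},\dots,N^{(M)})$ is a Hawkes process independent of the Brownian motion $W$. The path is recorded at times $0,\Delta,\dots,n\Delta=T$.

The main theorem of Dion and Lemler \cite{DL} bounds the empirical risk of a penalized least squares estimator on a compact set by a multiple of
\begin{equation}\label{eq:DL}
\inf_m\Big\{\inf_{t\in\cS_m}\|b-t\|^2_{\pi^X}+\frac{D_m}{T}\Big\}+\Delta .
\end{equation}
Here $\pi^X$ is the invariant law of $X$ and the spaces $\cS_m$ have dimension $D_m=O(\sqrt T/\log n)$. The process is stationary and the Hawkes kernels are exponential. The estimator subtracts the jumps from the increments. It therefore uses the jump times, the function $a$ and the position of $X$ just before each jump, as well as a bound on $\sigma$.

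\subsection{Motivation}

In the application for which \eqref{eq:model} was proposed, $X$ is a membrane potential and the jumps are caused by the spikes of other neurons. The effect of a spike is not known beforehand, and many of these neurons are not recorded. This raises two questions. Can the drift be estimated as accurately as in \eqref{eq:DL} with no information on the jumps? What exactly is gained by recording the jump times?

\subsection{State of the art}

For diffusions without jumps, adaptive drift estimation from high frequency data was developed in \cite{H99,CGCR}. The ergodicity of \eqref{eq:model} is proved in \cite{DLL}. The later work \cite{ADGL} treats $\sigma$ and $a$. To our knowledge, \eqref{eq:DL} has remained the best bound for the drift in this model.

For equations driven by a centered L\'evy process, oracle inequalities with remainder $\Delta$ are due to Schmisser \cite{S14} and, for neural networks in any dimension, to Noguchi and Ogihara \cite{NO}. Their target includes the compensator of the jumps, so it is the infinitesimal mean of the increments. Here the drift must be separated from the jumps. The usual tool for this is to filter out large increments \cite{MR,S14,Mies}. For compound Poisson jumps, the truncated estimator of \cite{S14} has remainder $\Delta\log^2n$. Sampling conditions for parametric drifts are relaxed in \cite{GLM,AG}. We know of no earlier necessary condition on $\Delta$ for nonparametric drift estimation with hidden jumps.

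\subsection{Main contribution}

We consider two observation schemes:
\begin{itemize}
\item[(O)] the values $X_{k\Delta}$ and the jump times are observed, as in \cite{DL};
\item[(H)] only the values $X_{k\Delta}$ are observed, and the jump times are hidden.
\end{itemize}
Theorem \ref{theo:adapt} gives an oracle inequality for the integrated risk, with remainder $\Delta^s$ in scheme (O) and $\Delta$ in scheme (H). Under the assumptions of \cite{DL} one can always take $s=2$. Neither estimator uses $a$ or the Hawkes parameters, and the second one needs no bound on $\sigma$. The kernels need not be exponential, and $X$ need not be stationary or mixing.

Theorem \ref{theo:minimax} gives lower bounds. They show that the classical rate is attainable exactly when $n\Delta^{s+3/2}=O(1)$ in scheme (O), and exactly when $n\Delta^{2+1/(2s)}=O(1)$ in scheme (H).

The main new device is for scheme (H). To avoid a logarithmic loss, we cap the influence of an increment at the scale $\sqrt\Delta$. At that scale, a non-constant volatility makes the increments skewed enough to cause a bias of order one. We cancel this skewness with a combination of two consecutive increments whose coefficients do not depend on $\sigma$. In scheme (O) we apply finite differences of higher order, introduced for diffusions by Stanton \cite{Sta}, to the blocks that contain no jump.

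\subsection{Plan of the paper}

Section \ref{sec:frame} sets out the assumptions. Section \ref{sec:est} defines the estimators and states the results, which are discussed in Section \ref{sec:disc}. Section \ref{sec:proofs} contains the proofs, and two classical tools are recalled in the Appendix.

\section{Framework and assumptions}\label{sec:frame}

\subsection{The jump process}

We work on a space with a filtration $(\mathcal F_t)$ satisfying the usual conditions. Let $N$ be a simple counting process with jump times $\tau_1<\tau_2<\cdots$ and $(\mathcal F_t)$-intensity $\lambda$. Let $(\mathcal G_t)$ be the usual augmentation of $\mathcal F_t\vee\sigma(N_u,u\geq0)$. The process $W$ is $(\mathcal F_t)$-adapted and is a $(\mathcal G_t)$-Brownian motion. This expresses its independence from $N$. We consider
\begin{equation}\label{eq:general}
X_t=X_0+\int_0^tb(X_u)du+\int_0^t\sigma(X_u)dW_u+\sum_{i\leq N_t}\zeta_i,
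\end{equation}
where $X_0$ is $\mathcal F_0$-measurable and $\zeta_i$ is any real $\mathcal F_{\tau_i}$-measurable variable. Equation \eqref{eq:model} is the case $N=\sum_jN^{(j)}$ and $\zeta_i=a(X_{\tau_i^-})$.

\subsection{General model assumptions}

The drift is estimated on $A=[0,1]$. We fix a constant $K\geq1$.

\begin{ass}[Coefficients]\label{ass:coeff}\leavevmode
\begin{enumerate}
\item $b$ and $\sigma$ are $K$-Lipschitz, $|b(0)|\leq K$ and $1/K\leq\sigma\leq K$.
\item $\sigma$ is of class $\mathcal C^1$, and $\sigma'$ is $K$-Lipschitz on $[-1,2]$.
\item $xb(x)\leq K-x^2/K$ for all $x$.
\end{enumerate}
\end{ass}

\begin{ass}[Jumps]\label{ass:jump}\leavevmode
\begin{enumerate}
\item $\E[\lambda_t^2]\leq K$ for $t\leq T$.
\item $\P\big(|X_0|+N_T+\sum_{i\leq N_T}|\zeta_i|>KT\big)\leq K/T^2$.
\end{enumerate}
\end{ass}

The H\"older norm of order $s$ is the sum of the supremum norms of the derivatives of order $0,\dots,\lceil s\rceil-1$ and of the H\"older constant of the last one, with exponent $s+1-\lceil s\rceil$.

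\begin{ass}[Regularity $s\geq2$]\label{ass:s}
The H\"older norms of order $s$ of $b$ and $\sigma$ on $[-1,2]$ are at most $K$.
\end{ass}

\subsection{A first result on the model}

\begin{prop}\label{prop:hawkes}
In \eqref{eq:model}, let $a$ be bounded and $\E[X_0^2]<\infty$. Let the Hawkes process be linear and stationary, with baselines $\xi_j$ and nonnegative kernels $h_{i,j}\in\mathbb L^1\cap\mathbb L^2$ such that $(\int h_{i,j})_{i,j}$ has spectral radius less than $1$. Then Assumption \ref{ass:jump} holds for all $T\geq1$, with $K$ independent of $T$.
\end{prop}

The stationary model of \cite{DL}, with bounded $a$, linear mean reversion and $\mathcal C^2$ coefficients, thus satisfies the three assumptions with $s=2$.

\section{Estimation procedure of the drift function}\label{sec:est}

\subsection{Regression variables}

Group the observations in blocks of $p$ steps. Put $t_k=kp\Delta$ and $\ell=\lfloor n/p\rfloor$, and for $0\leq k<\ell$ let $\chi_k=\one\{N_{t_{k+1}}=N_{t_k}\}$. Each block provides a response $U_k$, a weight $w_k$ and an indicator $\iota_k$ telling whether it is used.

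In scheme (O), $p\geq1$ is a fixed integer and
\[
U_k=\frac{\chi_k}{\Delta}\sum_{j=1}^p\frac{(-1)^{j-1}}{j}\binom pj\,(X_{t_k+j\Delta}-X_{t_k}),\qquad w_k=\iota_k=\chi_k .
\]

In scheme (H), we take $p=2$. Let $\kappa\approx0.4534$ be the real root of $\kappa^3+2\kappa=1$, and set
\begin{equation}\label{eq:Z}
Z_k=\frac{(X_{t_k+2\Delta}-X_{t_k+\Delta})-\kappa\,(X_{t_k+\Delta}-X_{t_k})}{\sqrt\Delta},
\end{equation}
\[
U_k=\frac{\arctan Z_k}{(1-\kappa)\sqrt\Delta},\qquad w_k=\frac1{1+Z_k^2},\qquad\iota_k=1 .
\]
In both schemes, $U_k-w_kb(X_{t_k})$ is nearly centered given the past, as shown in Section \ref{sec:reg}.

\subsection{Non-adaptive estimators and spaces of approximation}

Let $\|\cdot\|$ be the norm of $\mathbb L^2(A)$. Functions on $A$ are extended by zero, and inside a norm $b$ stands for $b\one_A$.

\begin{ass}[Spaces]\label{ass:basis}
The spaces $(\cS_m)_{m\in\mathcal M_n}$ are nested subspaces of $\mathbb L^2(A)$ with distinct dimensions $D_m\geq1$. The largest one is denoted by $\cS$ and has dimension $\bar D$.
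\begin{enumerate}
\item $\|t\|_\infty^2\leq\phi_1D_m\|t\|^2$ for all $t\in\cS_m$.
\item $\bar D\leq T/\log^2T$. In scheme (H), also $\bar D\leq1/\Delta$.
\end{enumerate}
\end{ass}

The first point holds for trigonometric spaces, and for piecewise polynomials of fixed degree on dyadic partitions. For these spaces the restriction $\bar D\leq1/\Delta$ costs nothing, since a Lipschitz function already has squared bias $O(\Delta)$ at that dimension.

The estimator $\w b_m$ minimizes over $\cS_m$ the contrast
\[
\gamma_n(t)=\frac1\ell\sum_{k<\ell}\big(w_kt^2(X_{t_k})-2U_kt(X_{t_k})\big).
\]
We also define
\[
\|t\|_w^2=\frac1\ell\sum_{k<\ell}w_kt^2(X_{t_k}),\quad
\|t\|_n^2=\frac1\ell\sum_{k<\ell}\iota_kt^2(X_{t_k}),\quad
\|t\|^2_{\bar\pi}=\frac1\ell\sum_{k<\ell}\E[t^2(X_{t_k})].
\]

\subsection{Adaptation procedure}

The penalty is scaled by a generalized eigenvalue computed from the data:
\[
\w C=\sup_{t\in\cS\setminus\{0\}}\frac{\|t\|^2+\|t\|_n^2}{\|t\|_w^2},\qquad\pen(m)=\rho\,\w C\,\frac{D_m}T .
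\]
If $\w C<\infty$, every $\w b_m$ is well defined. We then let $\w m$ minimize $\gamma_n(\w b_m)+\pen(m)$ and put $\widetilde b=\max(-\sqrt T,\min(\w b_{\w m},\sqrt T))$. If $\w C=\infty$, we put $\widetilde b=0$. Write $L=2+\log(1+\phi_1)$ and $\sigma_1=\sup\sigma$.

\begin{theo}\label{theo:adapt}
Grant Assumptions \ref{ass:coeff}, \ref{ass:jump} and \ref{ass:basis}.
\begin{itemize}
\item In scheme (H), take $\rho\geq144L$ and put $\mathcal E(\Delta)=\Delta$.
\item In scheme (O), grant also Assumption \ref{ass:s} with $s\leq2p$. Take $\rho\geq c_p\sigma_1^2L$, where $c_p$ depends only on $p$, and put $\mathcal E(\Delta)=\Delta^s$.
\end{itemize}
There are positive constants $C,T_0,\Delta_0$, depending only on $K,\phi_1,\rho$ and in scheme (O) on $p,s$, such that for $T\geq T_0$ and $\Delta\leq\Delta_0$,
\[
\E\big[\|\widetilde b-b\|^2+\|\widetilde b-b\|_n^2\big]\leq C\inf_{m\in\mathcal M_n}\Big\{\inf_{t\in\cS_m}\big(\|b-t\|^2+\|b-t\|_{\bar\pi}^2\big)+\frac{D_m}T\Big\}+C\,\mathcal E(\Delta).
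\]
\end{theo}

In the setting of \cite{DL}, $\|\cdot\|_{\bar\pi}=\|\cdot\|_{\pi^X}$ and the invariant density is bounded below on $A$. The bias term is then of the same order as in \eqref{eq:DL}.

\subsection{Minimax rates}

Put $r_T=T^{-2s/(2s+1)}$. Take all the spaces of dyadic piecewise polynomials of a fixed degree $d\geq s-1$ allowed by Assumption \ref{ass:basis}. Under Assumption \ref{ass:s}, Taylor's formula gives $\inf_{t\in\cS_m}\sup_A|b-t|\leq CD_m^{-s}$. Choose $D_m$ of order $\min(T^{1/(2s+1)},\bar D)$ in Theorem \ref{theo:adapt}. This gives
\begin{equation}\label{eq:rate}
\E\|\widetilde b-b\|^2\leq C\big(r_T+\mathcal E(\Delta)\big),
\end{equation}
and the estimator only requires an upper bound on $s$.

Let $\mathcal P$ be the class of models \eqref{eq:general} that satisfy Assumptions \ref{ass:coeff}--\ref{ass:s}. Let $\mathcal P_0\subset\mathcal P$ consist of those of the form \eqref{eq:model}, with a Hawkes process as in Proposition \ref{prop:hawkes} and with $a$ of H\"older norm of order $s$ at most $K$ on $\R$. Denote by $R^{\rm O}(\cdot)$ and $R^{\rm H}(\cdot)$ the minimax risk $\inf_{\check b}\sup\E\|\check b-b\|^2$ over a class in each scheme.

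\begin{theo}\label{theo:minimax}
Let $s\geq2$ and let $K$ be large enough. There are positive constants $c,C,T_0,\Delta_0$, depending only on $s$ and $K$, such that the following holds for $T\geq T_0$ and $\Delta\leq\Delta_0$.
\begin{enumerate}
\item $c\,(r_T+n^{-2s/(2s+3)})\leq R^{\rm O}(\mathcal P_0)\leq R^{\rm O}(\mathcal P)\leq C(r_T+\Delta^s)$.
\item $c\,(r_T+\Delta)\leq R^{\rm H}(\mathcal P)\leq C(r_T+\Delta)$. On the subclass with compound Poisson jumps, the minimax risk is still at least $c\,(r_T+\Delta/\log n)$.
\item If $\Delta\geq r_T$, then
\[
R^{\rm H}(\mathcal P_0)\geq c\,r_T\Big(\frac{\min(\Delta,T^{-1/2})}{r_T}\Big)^{2s/(4s+1)} .
\]
\end{enumerate}
\end{theo}

Since $n^{-2s/(2s+3)}=r_T(\Delta T^{2/(2s+1)})^{2s/(2s+3)}$ and $T^{-1/2}/r_T\to\infty$, we obtain the two thresholds.

\begin{coro}\label{coro}
Let $T\to\infty$ and $\Delta\to0$. On each of the classes $\mathcal P_0$ and $\mathcal P$,
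\[
R^{\rm O}=O(r_T)\iff\Delta=O(T^{-2/(2s+1)}),\qquad R^{\rm H}=O(r_T)\iff\Delta=O(T^{-2s/(2s+1)}).
\]
\end{coro}

\section{Discussion}\label{sec:disc}

Recording the jump times does not improve the rate when $\Delta=O(r_T)$. For larger steps, jumps smaller than $\sqrt\Delta$ can imitate a change of drift. Knowing when they occur then preserves the classical rate up to steps of order $r_T^{1/s}$.

The minimax risk is determined for all small steps only in scheme (H) on $\mathcal P$. In the other cases we locate the threshold exactly, but the bounds do not match beyond it. The lower bounds use $\sigma\equiv1$, $X_0=0$ and a Poisson process, that is, a Hawkes process with zero kernel. They remain valid when these are known, but they do not treat a prescribed nonzero kernel. Finally, the constants in the penalty are not optimized, and no numerical calibration is attempted here.

\section{Proofs}\label{sec:proofs}

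The positive constants $c,C$ may change from line to line. Throughout, $T$ is large enough and $\Delta$ small enough, in terms of the parameters listed in the statements. We write $Y$ for the solution of $dY=b(Y)dt+\sigma(Y)dW$ with $Y_0=x$, and $\mathcal L$ for its generator. For $x\in A$, $t\leq1$ and $q\geq1$, we have the standard bounds
\begin{equation}\label{eq:mom}
\E|Y_t-x|^q\leq C_qt^{q/2},\qquad\E|Y_t-x-\sigma(x)W_t|^2\leq Ct^2 .
\end{equation}
From any $(\mathcal G_t)$-stopping time until the next jump, $X$ coincides with such a solution, driven by the shifted Brownian motion.

\subsection{Proof of Proposition \ref{prop:hawkes}}

By the cluster representation \cite{HO}, the Hawkes process is a Poisson superposition of independent clusters. Those of type $j$ arrive at rate $\xi_j$ and are translates of a random set $\mathcal C_j$. The size $|\mathcal C_j|$ is the total progeny of a subcritical branching process with Poisson offspring, so it has moments of all orders. For $f\geq0$, Campbell's formula and H\"older's inequality show that the $q$-th cumulant of $\int_\R f\,dN$ is
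\[
\sum_j\xi_j\int_\R\E\Big(\sum_{u\in\mathcal C_j}f(t+u)\Big)^qdt\leq\sum_j\xi_j\,\E|\mathcal C_j|^q\int_\R f^q .
\]
Taking $f=\sum_{i,j}h_{i,j}(t-\cdot)$ and $q=1,2$ bounds $\E[\lambda_t^2]$. Taking $f=\one_{(0,T]}$ gives $\E N_T\leq CT$ and $\E(N_T-\E N_T)^4\leq CT^2$. As $\sum_{i\leq N_T}|\zeta_i|\leq\|a\|_\infty N_T$, Markov's inequality applied to $(N_T-\E N_T)^4$ and to $X_0^2$ concludes. \hfill$\Box$

\subsection{Bias and noise of the regression variables}\label{sec:reg}

\begin{lemme}\label{lem:skew}
Let $\psi=\arctan$ and $Z=\Delta^{-1/2}\big((Y_{2\Delta}-Y_\Delta)-\kappa(Y_\Delta-x)\big)$. Uniformly in $x\in A$,
\[
\big|\E\psi(Z)-(1-\kappa)\sqrt\Delta\,b(x)\,\E\psi'(Z)\big|\leq C\Delta,\qquad\E\psi'(Z)\geq c .
\]
\end{lemme}

\begin{proof}
Let $B_t=W_{\Delta t}/\sqrt\Delta$, and let $f=-\kappa$ on $[0,1]$ and $f=1$ on $(1,2]$. Put
\[
G_t=\int_0^tf\,dB,\qquad G=G_2,\qquad J=\int_0^2f(t)B_t\,dB_t .
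\]
Assumption \ref{ass:coeff} gives $|\sigma(y)-\sigma(x)-\sigma'(x)(y-x)|\leq2K(y-x)^2$ for $x\in A$ and all $y$. By \eqref{eq:mom}, $\sigma(Y_t)=\sigma(x)+\sigma\sigma'(x)W_t+O(t)$ and $b(Y_t)=b(x)+O(\sqrt t)$ in $\mathbb L^2(\P)$. Since $Z=\Delta^{-1/2}\int_0^{2\Delta}f(t/\Delta)dY_t$, we get
\begin{equation}\label{eq:exp}
Z=\sigma(x)G+\sqrt\Delta\,\big((1-\kappa)b(x)+\sigma\sigma'(x)J\big)+O(\Delta)\quad\text{in }\mathbb L^2(\P).
\end{equation}

We claim that $\E[J\mid G]=0$. The variable $J$ lies in the second Wiener chaos. It is therefore orthogonal to every Hermite polynomial in the standardized variable $G$, except possibly that of degree two. For this one, It\^o's formula gives
\[
\E[JG^2]=2\int_0^2f(t)^2\,\E[B_tG_t]\,dt=2\int_0^2f(t)^2\int_0^tf(u)\,du\,dt=1-2\kappa-\kappa^3=0 .
\]
The Hermite polynomials are complete, so the claim follows.

The functions $\psi'$ and $\psi''$ are bounded, and $\E\psi(\sigma(x)G)=0$ because $\psi$ is odd. Taylor's formula, \eqref{eq:exp} and the claim give
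\[
\E\psi(Z)=(1-\kappa)\sqrt\Delta\,b(x)\,\E\psi'(\sigma(x)G)+O(\Delta),\qquad\E\psi'(Z)=\E\psi'(\sigma(x)G)+O(\sqrt\Delta).
\]
This proves the first bound. By Jensen's inequality, $\E\psi'(Z)\geq(1+\E Z^2)^{-1}\geq c$.
\end{proof}

With a single increment one would have $J=(G^2-1)/2$. The term in $\sigma\sigma'$ would then be of the same order as the term in $b$.

\begin{lemme}\label{lem:rich}
Grant Assumption \ref{ass:s} with $s\leq2p$, and let $d_j=(-1)^{j-1}\binom pj/j$. Uniformly in $x\in A$,
\[
\Big|\frac1\Delta\sum_{j=1}^pd_j\,\E[Y_{j\Delta}-x]-b(x)\Big|\leq C\Delta^{s/2}.
\]
\end{lemme}

\begin{proof}
Fix a smooth function $f$, supported in $(-1,2)$, with $f(y)=y$ on $[-1/2,3/2]$. Then $|y-f(y)|\leq C|y-x|^{s+2}$, so $\E Y_t=\E f(Y_t)+O(t^{1+s/2})$.

Let $q=\lceil s/2\rceil\leq p$. For $1\leq i\leq q$, the function $\mathcal L^if$ has compact support and bounded H\"older norm of order $s+2-2i$. For $i=q$ this order is $r=s+2-2q\in(0,2]$. By \eqref{eq:mom}, $|\E[Y_u-x]|\leq Cu$. A Taylor expansion of order zero or one then gives $|\E\mathcal L^qf(Y_u)-\mathcal L^qf(x)|\leq Cu^{r/2}$. Applying Dynkin's formula $q$ times, and noting that $q+r/2=1+s/2$, we obtain
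\[
\E[Y_t-x]=\sum_{i=1}^q\frac{t^i}{i!}\mathcal L^if(x)+O(t^{1+s/2}).
\]
Finally $\mathcal Lf(x)=b(x)$, $\sum_jd_jj=1$, and $\sum_jd_jj^i=0$ for $2\leq i\leq p$.
\end{proof}

Let $\mathcal H_k=\mathcal G_{t_k}$ in scheme (O) and $\mathcal H_k=\mathcal F_{t_k}$ in scheme (H). Define
\[
e_k=\big(U_k-w_kb(X_{t_k})\big)\one_A(X_{t_k}),\qquad\beta_k=\E[e_k\mid\mathcal H_k],\qquad\varepsilon_k=e_k-\beta_k .
\]
In both schemes $\iota_k$ is $\mathcal H_k$-measurable, $e_k$ is $\mathcal H_{k+1}$-measurable, and $e_k=\beta_k=0$ when $\iota_k=0$.

\begin{lemme}\label{lem:reg}
We have $\E[\beta_k^2]\leq C\mathcal E(\Delta)$ and, for all $y\in\R$,
\[
\E[e^{y\varepsilon_k}\mid\mathcal H_k]\leq\exp\big(y^2v\iota_k/(2\Delta)\big).
\]
Here $v=9$ in scheme (H), and $v=c_p'\sigma_1^2$ in scheme (O), with $c_p'$ depending only on $p$.
\end{lemme}

\begin{proof}
Consider scheme (H). Since $\pi/(2(1-\kappa))<3$ and $|b|\leq2K$ on $A$, we have $|e_k|\leq3/\sqrt\Delta$. Hoeffding's lemma gives the second bound. Let $e'_k$ be defined like $e_k$, but from the diffusion without jumps started at $X_{t_k}$ at time $t_k$. Then $e_k=e_k'$ if $\chi_k=1$. Moreover $|\E[e_k'\mid\mathcal H_k]|\leq C\sqrt\Delta$ by Lemma \ref{lem:skew}. Hence
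\[
|\beta_k|\leq C\sqrt\Delta+\frac6{\sqrt\Delta}\P(\chi_k=0\mid\mathcal H_k)\leq C\sqrt\Delta+\frac6{\sqrt\Delta}\E\Big[\int_{t_k}^{t_{k+1}}\lambda_u\,du\,\Big|\,\mathcal H_k\Big].
\]
Assumption \ref{ass:jump}.1 yields $\E[\beta_k^2]\leq C\Delta$.

In scheme (O), work on the $\mathcal H_k$-measurable event $\{\chi_k=1,X_{t_k}\in A\}$. The conditional law of the block is that of $Y$, so $|\beta_k|\leq C\Delta^{s/2}$ by Lemma \ref{lem:rich}. Let $M^*=\sup_{t\leq p\Delta}|\int_0^t\sigma(Y)dW|$. Gronwall's lemma gives
\[
\sup_{t\leq p\Delta}|Y_t-x|\leq e^{Kp\Delta}(2Kp\Delta+M^*)\leq2(\sigma_1\sqrt\Delta+M^*),
\]
and $\P(M^*>z)\leq2\exp(-z^2/(2p\sigma_1^2\Delta))$. Thus $\sqrt\Delta\,U_k/\sigma_1$ has conditionally sub-Gaussian tails, with constants depending only on $p$. The bound on the Laplace transform of its centered version follows.
\end{proof}

\subsection{Comparison of the norms}

The next lemma replaces the mixing argument of \cite{DL}.

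\begin{lemme}\label{lem:design}
There is a constant $C_*$ such that $\P(\w C>C_*)\leq C/T^2$.
\end{lemme}

\begin{proof}
\emph{Step 1: many time intervals are favourable.} The function $V(x)=\sqrt{1+x^2}$ is $1$-Lipschitz and satisfies $\mathcal LV(x)\leq C-|x|/K$. By It\^o's formula,
\[
\frac1K\int_0^T|X_t|dt\leq V(X_0)+CT+\sum_{i\leq N_T}|\zeta_i|+\int_0^T(V'\sigma)(X_t)dW_t .
\]
The last term exceeds $T$ with probability at most $e^{-T/(2K^2)}$. So, with probability at least $1-C/T^2$, we have $N_T\leq KT$ and $\int_0^T|X_t|dt\leq C_1T$ for some constant $C_1$.

Let $\eta=1/(16K)$ and $R=16C_1$. At least $T/(4\eta)$ of the intervals $I_i=(3i\eta,3(i+1)\eta]$ lie in $[0,T]$. For these, put
\[
S_i=\inf\{t\geq3i\eta:|X_t|\leq R\}\wedge(3i+1)\eta,\qquad E_i=\{|X_{S_i}|\leq R,\ N(I_i)=0\}\in\mathcal G_{S_i}.
\]
On the event above, at most $KT=T/(16\eta)$ intervals contain a jump. At most $C_1T/(R\eta)=T/(16\eta)$ of them have $|X_{S_i}|>R$. Therefore $\sum_i\one_{E_i}\geq T/(8\eta)$.

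\emph{Step 2: for $|x|\leq R$ and $t\in[\eta,3\eta]$, the density of $Y_t$ is at least $c$ on $A$.} The map $F=\int_0^\cdot1/\sigma$ is bi-Lipschitz. The process $F(Y)$ has unit volatility and a drift $\mu$ with $|\mu(z)|\leq C(1+|z|)$. Let $B$ be a Brownian motion started at $F(x)$. By Girsanov's theorem, the density of $F(Y_t)$ at $z$ is that of $B_t$ multiplied by
\[
\E\Big[\exp\Big(\int_0^t\mu(B_u)dB_u-\frac12\int_0^t\mu^2(B_u)du\Big)\Big|B_t=z\Big].
\]
Given $B_t=z\in F(A)$, the process $B$ has drift $(z-B_u)/(t-u)$, whose $\mathbb L^2$ norm is at most $C(t-u)^{-1/2}$. The conditional mean of the exponent is thus at least $-C$, and Jensen's inequality gives the claim.

\emph{Step 3: the blocks without jumps.} Let $\varphi$ be the column vector of an orthonormal basis of $\cS$, and let $\Phi_k=\varphi\varphi^\top(X_{t_k})$. Assumption \ref{ass:basis}.1 gives $0\preceq\Phi_k\preceq\phi_1\bar D\,\mathrm{Id}$. Put $\Gamma_i=\one_{E_i}\,p\Delta\sum_k\Phi_k$, where the sum runs over the $k$ for which $(t_k,t_{k+1}]$ lies in the last third of $I_i$.

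The matrix $\Gamma_i$ is $\mathcal G_{S_{i+1}}$-measurable and $\Gamma_i\preceq\eta\phi_1\bar D\,\mathrm{Id}$. The sum has at least $\eta/(2p\Delta)$ terms, each with $t_k-S_i\in[\eta,3\eta]$. By Step 2, $\E[\Gamma_i\mid\mathcal G_{S_i}]\succeq c\one_{E_i}\mathrm{Id}$. Step 1 and Lemma \ref{lem:matrix} with $y=3\log T$ show that, with probability at least $1-C/T^2$,
\[
p\Delta\sum_{k<\ell}\chi_k\Phi_k\succeq\sum_i\Gamma_i\succeq(cT-C\bar D\log T)\,\mathrm{Id}.
\]
Write $\|t\|_\chi^2=\ell^{-1}\sum_k\chi_kt^2(X_{t_k})$. Since $\bar D\log T\leq T/\log T$ and $\ell p\Delta\leq T$, we obtain
\begin{equation}\label{eq:chi}
\|t\|^2\leq C\|t\|_\chi^2\quad\text{for all }t\in\cS.
\end{equation}
In scheme (O), $\|\cdot\|_\chi=\|\cdot\|_w=\|\cdot\|_n$ and the proof is complete.

\emph{Step 4: scheme (H).} By Lemma \ref{lem:skew}, $\E[w_k\Phi_k\mid\mathcal G_{t_k}]\succeq c\chi_k\Phi_k$. Apply Lemma \ref{lem:matrix} to the matrices $w_k\Phi_k$. With probability at least $1-T^{-2}$,
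\[
\|t\|_w^2\geq c\|t\|_\chi^2-C\,\frac{\bar D\log T}{\ell}\|t\|^2\quad\text{for all }t\in\cS.
\]
As $\ell\geq T$, \eqref{eq:chi} gives $\|t\|^2+\|t\|^2_\chi\leq C\|t\|_w^2$. Finally, at most $KT$ blocks contain a jump, so
\[
\|t\|_n^2\leq\|t\|_\chi^2+\frac{KT}\ell\phi_1\bar D\|t\|^2\leq\|t\|_\chi^2+C\Delta\bar D\|t\|^2\leq C\|t\|_w^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theo:adapt}}

\textbf{Control of the noise.} We use the method of mixtures for self-normalized martingales \cite{PLS,APS}. Put $u=\ell\Delta/v$, so that $1/u\leq2pv/T$, and
\[
\nu_n(t)=\frac1\ell\sum_{k<\ell}\varepsilon_kt(X_{t_k}),\qquad\Xi_m=\sup_{t\in\cS_m\setminus\{0\}}\frac{\nu_n^2(t)}{\|t\|^2+\|t\|_n^2}.
\]
Lemma \ref{lem:reg} with $y=\Delta\,t(X_{t_k})/v$ and successive conditioning give, for deterministic $t$,
\begin{equation}\label{eq:super}
\E\exp\big(u\nu_n(t)-u\|t\|_n^2/2\big)\leq1 .
\end{equation}
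Take an orthonormal basis $(\varphi_j)$ of $\cS_m$. Let $\mathbf G$ be its Gram matrix for $\|\cdot\|_n$ and let $\mathbf z=(\nu_n(\varphi_j))_j$. Then $\Xi_m=\mathbf z^\top(\mathrm{Id}+\mathbf G)^{-1}\mathbf z$. Integrating \eqref{eq:super} over independent $\cN(0,1/u)$ coordinates of $t$ yields
\[
\E\big[\det(\mathrm{Id}+\mathbf G)^{-1/2}e^{u\Xi_m/2}\big]\leq1 .
\]
Since $\tr\mathbf G\leq\phi_1D_m$, the inequality of arithmetic and geometric means gives $\det(\mathrm{Id}+\mathbf G)\leq(1+\phi_1)^{D_m}$. Using $x_+\leq2e^{x/2}$, we get $\E(u\Xi_m-LD_m)_+\leq2e^{-D_m}$. The dimensions are distinct, so
\begin{equation}\label{eq:Xi}
\Xi:=\max_m\,(\Xi_m-LD_m/u)_+\quad\text{satisfies}\quad\E\,\Xi\leq2/u\leq C/T .
\end{equation}

\noindent\textbf{Bound of the risk on $\{\w C\leq C_*\}$.} Fix $m$ and $t\in\cS_m$. Put $h=\w b_{\w m}-t$ and $\bar\beta^2=\ell^{-1}\sum_k\beta_k^2$. We have
\[
\gamma_n(t+h)-\gamma_n(t)=\|h\|_w^2+2\langle h,t-b\rangle_w-\frac2\ell\sum_{k<\ell}e_kh(X_{t_k}),
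\]
and the left side is at most $\pen(m)-\pen(\w m)$. Therefore
\[
\|h\|_w^2\leq2\|h\|_w\|t-b\|_w+2\|h\|_n\bar\beta+2\nu_n(h)+\pen(m)-\pen(\w m).
\]
The function $h$ belongs to the larger of $\cS_m$ and $\cS_{\w m}$. Hence
\[
\|h\|_n^2\leq\w C\|h\|_w^2,\qquad\nu_n^2(h)\leq\w C\|h\|_w^2\big(\Xi+L(D_m+D_{\w m})/u\big).
\]
Apply $2xy\leq x^2/4+4y^2$, with $x=\|h\|_w$, to the first three terms. With $c_p=8pc_p'$, the condition on $\rho$ reads $\rho\geq8pvL$ in both schemes. It implies $4\w CLD_{m'}/u\leq\pen(m')$ for every $m'$. We obtain
\[
\|h\|_w^2\leq16\big(\|t-b\|_w^2+\w C\bar\beta^2+\w C\,\Xi\big)+8\,\pen(m).
\]
Now $\|h\|^2+\|h\|_n^2\leq C_*\|h\|_w^2$, and $\E\|t-b\|_w^2\leq\E\|t-b\|_n^2\leq\|t-b\|_{\bar\pi}^2$. Since $|b|\leq2K\leq\sqrt T$ on $A$, we also have $|\widetilde b-b|\leq|h|+|t-b|$ there. Lemma \ref{lem:reg} and \eqref{eq:Xi} give the announced bound on this event.

\medskip
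\noindent\textbf{Bound of the risk on $\{\w C>C_*\}$.} The loss is at most $8T$. By Lemma \ref{lem:design}, this event contributes at most $C/T\leq CD_m/T$. \hfill$\Box$

\subsection{Proof of Theorem \ref{theo:minimax}}

The upper bounds follow from \eqref{eq:rate}, with $\rho=c_pK^2L$ in scheme (O).

In all the lower bounds, $\sigma\equiv1$, $X_0=0$ and $N$ is a Poisson process of rate $1$. From now on, $Y$ is the Ornstein--Uhlenbeck process $dY=-Ydt+dW$. We write $\mathbb Q$ for the law of $(Y_{k\Delta})_{k\leq n}$ when $Y_0=0$, and $c_0$ for a sufficiently small constant.

Fix a nonzero smooth function $H$ with support in $(0,1)$. For an integer $D\geq32$, put
\[
\delta=c_0D^{-s},\qquad g_\theta(x)=\delta\sum_{j=1}^D\theta_jH''(Dx-j+1),\qquad\theta\in\Theta,
\]
with $\Theta$ as in Lemma \ref{lem:fano}. The H\"older norm of order $s$ of $g_\theta$ is at most $Cc_0$. Also $\|g_\theta^{(i)}\|_\infty\leq C\delta D^i$ for $-2\leq i\leq2$, where negative indices denote the primitives supported in $A$. For $\theta\neq\theta'$ we have $\|g_\theta-g_{\theta'}\|^2\geq c\delta^2$.

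Consider models with drifts $-x+g_\theta$, or with drifts $-x-g_\theta$. By Lemma \ref{lem:fano} and the usual reduction to testing, their minimax risk is at least $c\delta^2$ under the following condition:
\begin{itemize}
\item[(F)] the law of $(X_{k\Delta})_{k\leq n}$ under each $\theta$ is within total variation distance $1/6$ of a law $\P_\theta$ with $\mathrm{KL}(\P_\theta,\mathbb Q)\leq D/50$.
\end{itemize}
For two Markov chains with the same starting point, the Kullback--Leibler divergence is at most $n$ times the supremum of the $\chi^2$ divergences between their transitions.

\medskip
\noindent\textbf{Point 1.} Take $a=0$ and $b(x)=-x+g(x)$, with $g=g_\theta$. These models belong to $\mathcal P_0$, and $N$ carries no information. Girsanov's theorem bounds the divergence by $CT\delta^2$. So (F) holds with $D=\lceil T^{1/(2s+1)}\rceil$. This proves the lower bound $cr_T$, for both schemes and for all the classes of the theorem.

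For the second term, consider one step from an arbitrary $x$. The likelihood ratio of the paths is the stochastic exponential $\Lambda$ of $M=\int_0^\cdot g(Y)dW$. The ratio of the transitions is $\E[\Lambda_\Delta\mid Y_\Delta]$. The variable $\Lambda_\Delta-1-M_\Delta=\int_0^\Delta(\Lambda-1)dM$ has $\mathbb L^2$ norm at most $C\Delta\delta^2\leq C\delta/D$. By It\^o's formula,
\[
M_\Delta=g^{(-1)}(Y_\Delta)-g^{(-1)}(x)+\int_0^\Delta\big(Y_tg(Y_t)-\tfrac12g'(Y_t)\big)dt .
\]
Given $Y_\Delta$, the variable $Y_t$ is Gaussian with variance $\omega_t\geq c\min(t,\Delta-t)$. Integration by parts gives $|\E[f^{(i)}(Y_t)\mid Y_\Delta]|\leq C\|f\|_\infty\omega_t^{-i/2}$. We apply this to $yg(y)=(yg^{(-1)}(y))'-g^{(-1)}(y)$ and to $g'=(g^{(-2)})'''$, and find
\[
|\E[M_\Delta\mid Y_\Delta]|\leq\frac{C\delta}D+C\int_0^\Delta\Big\{\frac{\delta}{D\sqrt{\omega_t}}+\min\Big(\delta D,\frac{\delta}{D^2\omega_t^{3/2}}\Big)\Big\}dt\leq\frac{C\delta}D .
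\]
The $\chi^2$ divergence of one step is thus at most $C\delta^2/D^2$. Condition (F) holds with $D=\lceil n^{1/(2s+3)}\rceil$, which gives the lower bound $cn^{-2s/(2s+3)}$.

\medskip
\noindent\textbf{Point 2, general jump sizes.} We adapt the two-point construction for Huber's contamination model \cite{Hub,CGR}. Take $b^\pm(x)=-x\pm c_0\sqrt\Delta$. We describe the jumps on $(0,\Delta]$, and repeat the construction independently on each sampling interval. Put
\[
m=c_0\sqrt\Delta\,(1-e^{-\Delta}),\qquad\eta^\pm_t=\pm m+\int_0^te^{-(\Delta-u)}dW_u .
\]
The law of $\eta_t^\pm$ is $P_t^\pm=\cN(\pm m,v_t)$, with $v_t=\int_0^te^{-2(\Delta-u)}du$. Without jumps, the innovation $X_\Delta-e^{-\Delta}X_0$ would equal $\eta^\pm_\Delta$.

Let $\tau$ be the first point of $N$ after $\Delta/2$, and let $q=\P(\tau\leq\Delta)=1-e^{-\Delta/2}$. For $t\in[\Delta/2,\Delta]$ we have $m/\sqrt{v_t}\leq Cc_0q$. By the mean value theorem applied to the Gaussian density, $|P_t^+-P_t^-|\leq q\,\cN(0,2v_t)$ as measures. We can therefore define probability measures
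\[
Q_t^\pm=\frac{1-q}q\,(P_t^\mp-P_t^\pm)_++\alpha_t\,\cN(0,v_t),
\]
with the same $\alpha_t\in[0,1]$ for both signs. The mixture
\[
\bar P_t=(1-q)P_t^\pm+qQ_t^\pm=(1-q)\max(P_t^+,P_t^-)+q\alpha_t\,\cN(0,v_t)
\]
does not depend on the sign.

If $\tau\leq\Delta$, draw $\eta'$ from $Q_\tau^\pm$ with independent randomness, and give the jump at $\tau$ the size $e^{\Delta-\tau}(\eta'-\eta^\pm_\tau)$. All other jumps have size $0$. This jump replaces $\eta_\tau^\pm$ by $\eta'$ in the innovation. Since $P^\pm_\Delta=P^\pm_t*\cN(0,v_\Delta-v_t)$, the innovation has law
\[
\int\bar P_t*\cN(0,v_\Delta-v_t)\ \P(\tau\in dt\mid\tau\leq\Delta)
\]
for both signs. The innovations are independent, so the observations have the same law in the two models. The minimax risk over this pair is at least $c_0^2\Delta$.

It remains to check Assumption \ref{ass:jump}.2. The sum $N_T+\sum|\zeta_i|$ consists of $n$ independent terms, one for each interval. Their first four moments are at most $C\Delta$, because $Q_t^\pm\leq\cN(0,2v_t)+\cN(0,v_t)$. The sum thus has mean at most $CT$ and fourth central moment at most $CT^2$. Both models belong to $\mathcal P$ for large $K$.

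\medskip
\noindent\textbf{Point 2, compound Poisson jumps.} We match characteristic functions at low frequencies, as Jacod and Rei\ss\ \cite{JR} do for the volatility. Choose an odd Schwartz function $k$ with $\int|k|=1$ and $\int\sin(uz)k(z)dz=c_1u$ for $|u|\leq1$, where $c_1>0$. Let $\Omega^2=40\log(n)/\Delta$. Take the drifts $-x\mp c_1/\Omega$ and independent jump sizes with densities $\Omega\,(|k|\pm k)(\Omega z)$. As above, both models belong to $\mathcal P$.

The innovations have characteristic functions $\exp\int_0^\Delta\Psi^\pm(e^{-t}u)dt$, where
\[
\Psi^\pm(u)=-\frac{u^2}2+\int\Big(\cos\frac{uz}\Omega-1\Big)|k(z)|dz\pm i\Big(\int\sin\frac{uz}\Omega\,k(z)dz-\frac{c_1u}\Omega\Big).
\]
They agree for $|u|\leq\Omega$, and their moduli are at most $e^{-u^2\Delta/4}$. By Fourier inversion, the two densities differ by at most $C\Delta^{-1/2}e^{-\Omega^2\Delta/8}\leq Cn^{-4}$. Their second moments are bounded, so splitting at $|x|=n$ bounds their $\mathbb L^1$ distance by $Cn^{-2}$. The laws of the two samples are then within total variation distance $C/n$. The minimax risk is at least $c/\Omega^2$, which is of order $\Delta/\log n$.

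\medskip
\noindent\textbf{Point 3.} Dividing $\Delta$ by an integer, with $T$ fixed, adds observations and cannot increase the minimax risk. A step larger than $T^{-1/2}$ can be brought in this way into $[T^{-1/2}/2,T^{-1/2}]$. So we may assume $r_T\leq\Delta\leq T^{-1/2}$. The claimed bound is then $cn^{-2s/(4s+1)}$.

Take $D=\lceil n^{1/(4s+1)}\rceil$. The condition $\Delta\geq r_T$ gives $\epsilon:=\delta/\sqrt\Delta\leq c_0$. The condition $\Delta\leq T^{-1/2}$ gives $n\Delta^3\leq1$, and hence $D\sqrt\Delta\leq2$. With $g=g_\theta$, take $a=g$ and $b(x)=-x-g(x)$. This model belongs to $\mathcal P_0$ and reads
\[
dX_t=-X_tdt+dW_t+g(X_{t^-})(dN_t-dt).
\]
In each sampling interval, switch off the measure $dN_t-dt$ after the third jump of that interval. This changes the observations with probability at most $n\Delta^3/6\leq1/6$. Let $\P_\theta$ be the law of the modified Markov chain.

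Consider one step from an arbitrary $x$. Let $\mu$ be the stopped signed measure on $(0,\Delta]$. Its total variation $|\mu|$ satisfies $|\mu|\leq4$ and $\E|\mu|^2\leq C\Delta$. The modified process is $Y+V$, where
\begin{equation}\label{eq:V}
V_t=\int_{(0,t]}e^{-(t-u)}g(Y_u+V_{u^-})\,\mu(du).
\end{equation}
Write $Y_\Delta=e^{-\Delta}x+\sqrt{v_\Delta}\,z$ with $z$ standard normal. Then $Y_u=\bar Y_u+\alpha(u)z$, where the process $\bar Y$ is independent of $z$, and $\alpha$ is deterministic with $|\alpha|\leq\sqrt\Delta$.

Fix $(\bar Y,N)$ and regard $V$ as a function of $z$. Since $|\mu|\,\|g'\|_\infty\leq1/2$, equation \eqref{eq:V} is a fixed point equation for a contraction in supremum norm, and $V$ is smooth in $z$. Differentiating it twice gives
\[
\sup_t|\partial_zV_t|\leq2|\mu|\,\|g'\|_\infty\sqrt\Delta\leq\sqrt\Delta,\qquad\sup_t|\partial_z^2V_t|\leq8|\mu|\,\|g''\|_\infty\Delta .
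\]
Put $\varrho(z)=V_\Delta/\sqrt{v_\Delta}$. As $D\sqrt\Delta\leq2$, the functions $\varrho,\varrho',\varrho''$ are all bounded by $\bar\epsilon:=C\epsilon|\mu|\leq1/2$.

The standardized innovation is $z+\varrho(z)$, an increasing bijective function of $z$. At the point $y=z+\varrho(z)$, its conditional density divided by the standard normal density equals
\begin{equation}\label{eq:ratio}
\frac{\exp\big(y\varrho(z)-\varrho(z)^2/2\big)}{1+\varrho'(z)}=1+y\varrho(y)-\varrho'(y)+O\big(\bar\epsilon^{\,2}e^{|y|}\big).
\end{equation}
Here we used $|\varrho(z)-\varrho(y)|\leq\bar\epsilon^{\,2}$ and $|\varrho'(z)-\varrho'(y)|\leq\bar\epsilon^{\,2}$.

For fixed $\bar Y$ and $y$, the variable $\varrho(y)$ is the integral of a bounded predictable process against a stopped compensated Poisson process. Its mean over $N$ is therefore zero. Differentiating under the expectation, the same holds for $\varrho'(y)$. Now average \eqref{eq:ratio} over $(\bar Y,N)$. The first order terms vanish, and $\E[\bar\epsilon^{\,2}]\leq C\epsilon^2\Delta=C\delta^2$. The ratio of the transition densities is thus $1+O(\delta^2e^{|y|})$, uniformly in $x$.

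The $\chi^2$ divergence of one step is at most $C\delta^4$, so $\mathrm{KL}(\P_\theta,\mathbb Q)\leq Cn\delta^4\leq Cc_0^4D$. Condition (F) holds, and the minimax risk is at least $c\delta^2\geq cn^{-2s/(4s+1)}$. \hfill$\Box$

\section{Appendix: theoretical results}

\subsection{A matrix Chernoff inequality}

The following bound and its proof follow Tropp \cite{Tro}.

\begin{lemme}\label{lem:matrix}
Let $(\Gamma_i)$ be a finite adapted sequence of symmetric $D\times D$ matrices with $0\preceq\Gamma_i\preceq R\,\mathrm{Id}$. Let $\bar\Gamma_i$ be the conditional expectation of $\Gamma_i$ given the past. For $y>0$, with probability at least $1-De^{-y}$,
\[
\sum_i\Gamma_i\succeq\frac12\sum_i\bar\Gamma_i-Ry\,\mathrm{Id}.
\]
\end{lemme}

\begin{proof}
We may take $R=1$. Write $\E_{i-1}$ for the conditional expectation. Since $e^{-x}\leq1-x/2$ on $[0,1]$ and the logarithm is operator monotone, $\log\E_{i-1}e^{-\Gamma_i}\preceq-\bar\Gamma_i/2$. For a symmetric matrix $S$ determined by the past, Lieb's concavity theorem gives $\E_{i-1}\tr e^{S-\Gamma_i}\leq\tr\exp(S+\log\E_{i-1}e^{-\Gamma_i})$. Hence $\tr\exp\sum_{i\leq j}(\bar\Gamma_i/2-\Gamma_i)$ is a supermartingale started at $D$. Markov's inequality concludes.
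\end{proof}

\subsection{Fano's inequality}

The next statement combines the Varshamov--Gilbert bound with Fano's lemma; see \cite[Chapter 2]{Tsy}.

\begin{lemme}\label{lem:fano}
For $D\geq32$ there is a set $\Theta\subset\{0,1\}^D$ with at least $2^{D/8}$ elements and pairwise Hamming distances at least $D/8$. If $\mathrm{KL}(\P_\theta,\mathbb Q)\leq D/50$ for all $\theta\in\Theta$ and some probability $\mathbb Q$, then every estimator $\w\theta$ satisfies $\max_{\theta\in\Theta}\P_\theta(\w\theta\neq\theta)\geq1/2$.
\end{lemme}

\end{document}
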